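# Learning Graphs with a Few Hubs: A Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the guarantee of Tandon & Ravikumar (2014) for recovering an Ising graph on $p$ nodes by subsampled $\ell_1$-regularized logistic regression. As printed, their theorem is vacuous, since it requires a nonconstant step function to be continuous. If continuity is dropped and the other hypotheses are read on the grid of penalties, it is false. We give a short, self-contained proof of a corrected theorem for the same algorithm and thresholds. We assume incoherence, a suitable grid, and their ordering assumption on inclusion probabilities, taken at a level between the algorithm's two thresholds. With their bound on the total sample size and subsamples of size $b\gtrsim d^2\log p$, the algorithm then returns no false edge, with high probability. It also returns every edge of weight $\gtrsim\sqrt{d\log p/b}$ at each node of degree at most $d$ whose weaker edges, if any, are stably selected or stably rejected. Three examples show that the level, the weight threshold and the treatment of weak edges cannot be restored to their printed forms.

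## 1. Introduction

An Ising model describes $p$ binary variables through a graph, and graphical model selection asks for this graph given $n$ samples. Ravikumar et al. (2010) showed that, under incoherence conditions, one $\ell_1$-regularized logistic regression per node finds the sufficiently strong edges from $O(d_{\max}^3\log p)$ samples, where $d_{\max}$ is the maximum degree. Jalali et al. (2011) reached $O(d_{\max}^2\log p)$ with a greedy method, under different conditions. A single hub makes both bounds large.

Tandon & Ravikumar (2014), henceforth TR, exploit the fact that an edge need only be found from one endpoint. Their algorithm repeats each regression on subsamples of size $b$, as in stability selection (Meinshausen & Bühlmann, 2010) and StARS (Liu et al., 2010). It raises the penalty until the selected set has become unstable and then stable again. Their main result, Theorem 2, concerns $b\gtrsim d^3\log p$. It asserts that, with high probability, the output has no false edge and contains every edge of weight $\gtrsim\sqrt{d\log p/n}$ with an endpoint of degree at most $d$. They derive it from the theorem of Ravikumar et al. and four propositions, covering concentration, a "first bump" of instability, non-hubs and hubs. We know of no other proof.

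This statement needs repair. Its continuity hypothesis cannot be met (Remark 1), so it is true only for an empty reason. We replace continuity by conditions on the penalty grid, which TR leave unspecified. **The printed conclusion then fails, and we do not claim it.** Our theorem makes three further changes.

1. The weight threshold involves the subsample size $b$ in place of $n$.
2. Any weak edges at the low-degree endpoint must be stably selected or stably rejected. This condition is void when all edges are strong.
3. The ordering assumption is imposed at a level between the algorithm's thresholds, in place of a polynomially small level. Our margins require the tolerance $\epsilon$ in those thresholds to be below $1/16$.

Section 4 shows that undoing any one change makes the theorem false. In other respects our statement is stronger: $d^3$ becomes $d^2$, one term of the failure probability disappears, and $b\ge\sqrt n$ is not needed.

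The proof rests on two observations. First, each variable is unstable on an interval of penalties, and the algorithm stops outside all these intervals. Any interval that has begun by then has therefore ended. Three uses of this fact exclude false edges at hubs and non-hubs alike, without locating the end of a population bump. Second, we linearize the regression around the population Fisher matrix. A single remainder then carries all the error, and incoherence never has to be transferred to a sample matrix. This makes the regression guarantee short enough to prove in full. Beyond elementary convexity, the proof of the main theorem uses only Hoeffding's inequality.

The tools are known. The regression argument is the primal-dual witness method of Wainwright (2009) and Ravikumar et al. (2010); see Li et al. (2014) for a general form. Ravikumar et al. already obtain $d^2\log p$ when incoherence is assumed for the sample matrix. Entrywise comparison with a population matrix appears for the Lasso in van de Geer & Bühlmann (2009). The subsampling bound is the blocking argument of Hoeffding (1963), used for related purposes by Liu et al. (2010) and Clémençon et al. (2015). The algorithm and the ordering assumption are due to TR.

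## 2. Notation and Preliminaries

Let $V=\{1,\dots,p\}$ with $p\ge2$, and let $D$ consist of $n$ independent samples from
$$\mathbb P_{\theta^*}(x)\propto\exp\Big(\sum_{r<t}\theta^*_{rt}x_rx_t\Big),\qquad x\in\{-1,1\}^p .$$
The edge set $E^*$ is the support of $\theta^*$. Node $r$ has neighborhood $\mathcal N^*(r)$ and degree $d(r)$. Its *non-neighbors* are the remaining nodes of $V\setminus r$. Throughout, we fix $c>2$ and an integer $d\ge1$, and put
$$q=2p^{-c}<\tfrac12,\qquad \gamma=q(1-q).$$

We use the following bounds of Hoeffding (1963). If $Y$ is the mean of $k$ independent variables, each confined to an interval of length $w$, then for real $s$ and $\nu>0$,
$$\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2w^2/(8k)},\qquad \mathbb P(|Y-\mathbb EY|\ge\nu)\le2e^{-2k\nu^2/w^2}.\tag{1}$$

### 2.1. $\ell_1$-regularized estimator

Fix $r$, write $z=x_{V\setminus r}$ and $\beta^*=(\theta^*_{rt})_{t\ne r}$, and let $\widehat{\mathbb E}$ average over $b$ independent samples. For $\lambda>0$, the estimate $\widehat{\mathcal N}_\lambda(r)$ is the support of a minimizer of
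$$F(\beta)=\mathcal L(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L(\beta)=\widehat{\mathbb E}\big[\log(2\cosh\beta^Tz)-x_r\beta^Tz\big].$$
Ties are broken by a fixed rule that ignores the order of the samples. The gradient $\nabla\mathcal L(\beta)=\widehat{\mathbb E}[(\tanh(\beta^Tz)-x_r)z]$ has mean zero at $\beta^*$.

Let $S=\mathcal N^*(r)$, $Q=\mathbb E\nabla^2\mathcal L(\beta^*)$ and $\Sigma=\mathbb Ezz^T$. The incoherence conditions, with constants $0<C_{\min}\le C_{\max}$ and $\alpha\in(0,1]$, are:

**(A1)** $Q_{SS}\succeq C_{\min}I$ and $\Sigma\preceq C_{\max}I$.

**(A2)** $\|Q_{S^cS}Q_{SS}^{-1}\|_\infty\le1-\alpha$, where the norm is the largest absolute row sum.

Set $c_1=30\sqrt{c+2}/\alpha$ and $c_2=\alpha C_{\min}^2/(8C_{\max})$.

**Theorem 1 (Guarantee for one regression).** *Suppose (A1) and (A2) hold at $r$, $d(r)\le d$, and $c_1\sqrt{\log p/b}\le\lambda\le c_2/d$. Let $\rho=2\sqrt d\,\lambda/C_{\min}$. With probability greater than $1-q$,*
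$$\{t:|\theta^*_{rt}|\ge\rho\}\subseteq\widehat{\mathcal N}_\lambda(r)\subseteq\mathcal N^*(r).$$

*Proof.* Let $\nu=\alpha\lambda/10$. The arrays $\nabla\mathcal L(\beta^*)$, $\nabla^2\mathcal L(\beta^*)-Q$ and $\widehat{\mathbb E}zz^T-\Sigma$ have fewer than $p^2$ distinct entries in total. By (1) with $w=4$, all are at most $\nu$ in absolute value, except with probability at most $2p^2e^{-b\nu^2/8}<q$. We work on this event.

Let $B$ be the set of vectors $\Delta$ supported on $S$ with $\|\Delta\|_2\le\rho$. On $B$ we have $\|\Delta\|_1\le\sqrt d\rho\le1$. Since $|\tanh''|\le1$, Taylor's theorem gives $\nabla\mathcal L(\beta^*+\Delta)=Q\Delta+R$ for $\Delta\in B$, where
$$\|R\|_\infty\le\nu+\nu\|\Delta\|_1+\tfrac12\big(C_{\max}\|\Delta\|_2^2+\nu\|\Delta\|_1^2\big)\le\tfrac52\nu+\tfrac12C_{\max}\rho^2\le\tfrac12\alpha\lambda.\tag{2}$$

Let $\beta=\beta^*+\Delta$ be any minimizer of $F$ over $\beta^*+B$, and let $g=\nabla\mathcal L(\beta)$. Moving toward $\beta^*$ cannot decrease $F$, so $g^T\Delta\le\lambda\|\Delta\|_1$. By (A1) and (2),
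$$C_{\min}\|\Delta\|_2^2\le(g-R)^T\Delta\le\tfrac32\lambda\sqrt d\,\|\Delta\|_2,\qquad\text{so}\qquad\|\Delta\|_2\le\tfrac34\rho.\tag{3}$$
The radius constraint is thus inactive, and $-g_S$ is a subgradient of $\lambda\|\cdot\|_1$ at $\beta_S$. Moreover $g_{S^c}=Q_{S^cS}Q_{SS}^{-1}(g_S-R_S)+R_{S^c}$, the first term being absent if $S$ is empty. By (A2),
$$\|g_{S^c}\|_\infty\le(1-\alpha)(1+\alpha/2)\lambda+\alpha\lambda/2<\lambda.$$

Convexity now gives, for every $\beta'$,
$$F(\beta')\ge F(\beta)+(\lambda-\|g_{S^c}\|_\infty)\|\beta'_{S^c}\|_1 .$$
Hence $\beta$ is a global minimizer, and all global minimizers are supported on $S$. They form a convex set, and by (3) none is at distance exactly $\rho$ from $\beta^*$. So all are at distance less than $\rho$, and are nonzero wherever $|\beta^*_t|\ge\rho$. ∎

## 3. The Algorithm

### 3.1. Sufficiency Measure

For a sample of size $b$, define the inclusion probability and the sufficiency measure by
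$$p_{r,\lambda}(t)=\mathbb P\big(t\in\widehat{\mathcal N}_\lambda(r)\big),\qquad\mathcal M_{r,\lambda}=\max_{t\ne r}\,p_{r,\lambda}(t)\big(1-p_{r,\lambda}(t)\big).$$
Draw $N$ subsamples independently, each uniform among the size-$b$ subsets of the $n$ observations. Let $\widehat p_{r,\lambda}(t)$ be the fraction on which $t$ is selected, and define $\widehat{\mathcal M}_{r,\lambda}$ from $\widehat p$ in the same way. Penalties range over a finite grid $\Lambda\subset(0,\infty)$. For $\epsilon,\delta\in(0,1)$, we use the sampling conditions of TR:
$$n>18\,b\log(4p/\delta)/\epsilon^2,\qquad N\ge\lceil n/b\rceil.\tag{4}$$

**Proposition 1 (Concentration).** *If (4) holds and $|\Lambda|\le(4p/\delta)^{15}$, then with probability at least $1-\delta$,*
$$|\widehat p_{r,\lambda}(t)-p_{r,\lambda}(t)|<\epsilon\quad\text{and}\quad|\widehat{\mathcal M}_{r,\lambda}-\mathcal M_{r,\lambda}|<\epsilon\qquad\text{for all }r\ne t,\ \lambda\in\Lambda.$$

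*Proof.* Fix $r,t,\lambda$, and write $\mu=p_{r,\lambda}(t)$ and $m=\lfloor n/b\rfloor$. Let $Y$ be the selection frequency over $m$ disjoint blocks of size $b$ in a random ordering of $D$. Then $Y$ is a mean of $m$ independent Bernoulli$(\mu)$ variables, and $\mathbb E[Y\mid D]=\mathbb E[\widehat p\mid D]$. Applying (1) conditionally on $D$, then Jensen's inequality, then (1) again,
$$\mathbb Ee^{s(\widehat p-\mu)}\le e^{s^2/(8N)}\,\mathbb Ee^{s(Y-\mu)}\le e^{s^2/(4m)}.$$
Taking $s=\pm2m\epsilon$ gives $\mathbb P(|\widehat p-\mu|\ge\epsilon)\le2e^{-m\epsilon^2}\le2(\delta/(4p))^{17}$. A union bound over at most $p^2|\Lambda|$ triples proves the first claim. The second follows because $x(1-x)$ is 1-Lipschitz on $[0,1]$. ∎

### 3.2. Behavior of the Sufficiency Measure

**Assumption 1 (Ordering at level $a$, where $0<a<1/2$).** *For each $r$ there are nonempty intervals $I_t=[\lambda_{\min}(t),\lambda_{\max}(t)]$, $t\ne r$, such that:*

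*(a) For $\lambda\in\Lambda$, the probability $p_{r,\lambda}(t)$ exceeds $1-a$ to the left of $I_t$, lies in $[a,1-a]$ on $I_t$, and is below $a$ to the right of $I_t$.*

*(b) The intervals of the non-neighbors have a common point.*

*(c) For each $t$, some non-neighbor $t'$ has $\lambda_{\min}(t')\le\lambda_{\max}(t)$.*

These are parts (a)–(c) of Assumption 1 of TR, with closed intervals and required only on the grid. TR take $a=q$, and also require $p_{r,\lambda}(t)$ to be continuous in $\lambda$.

**Remark 1 (The printed hypotheses are inconsistent).** There are finitely many samples of size $b$, so $\lambda\mapsto p_{r,\lambda}(t)$ takes finitely many values. It vanishes for $\lambda>1$, since $\|\nabla\mathcal L(0)\|_\infty\le1$. If continuous, it is therefore identically zero. But TR also require $\max\{\lambda:p_{r,\lambda}(t)\ge q\}$ to be attained.

Some condition on the grid is unavoidable, since a grid lying above $1$ selects nothing. Part (c) below is our substitute for continuity. It would hold on every fine enough grid starting near zero if the probabilities were continuous and equal to $1$ at zero, as TR take them to be.

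**Assumption 2 (Grid).**

*(a) $|\Lambda|\le(4p/\delta)^{15}$.*

*(b) $\Lambda$ contains a point $\lambda_\star$ between $c_1\sqrt{\log p/b}$ and $2c_1\sqrt{\log p/b}$.*

*(c) Each node $r$ of degree at most $d$ has a non-neighbor $t$ for which $p_{r,\lambda}(t)$ is at least $1/2$ at the first grid point and falls by at most $\sqrt\epsilon$ between consecutive grid points.*

Set $c'=(2c_1/c_2)^2$ and $c''=4c_1/C_{\min}$.

**Definition 1 (Strong edges and resolved nodes).** *An edge $(r,t)$ is strong if $|\theta^*_{rt}|\ge c''\sqrt{d\log p/b}$, and weak otherwise. A node $r$ is resolved if $d(r)\le d$ and $p_{r,\lambda_\star}(t)\notin(q,1-q)$ for every weak edge $(r,t)$.*

A node of degree at most $d$ with no weak edge is always resolved. Corollary 1 of TR would make every node of degree at most $d$ resolved. However, it rests on a restatement of the theorem of Ravikumar et al. (2010) in which weak neighbors are excluded with high probability. The original theorem makes no such claim.

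**Proposition 2 (Stability after instability).** *Let Assumption 1 hold at level $a$. If $\lambda'<\lambda_0$ are grid points with $\mathcal M_{r,\lambda'}\ge a(1-a)>\mathcal M_{r,\lambda_0}$, then $p_{r,\lambda_0}(t)<a$ for every non-neighbor $t$ of $r$.*

*Proof.* By (a), $\lambda'$ lies in some interval $I_u$, while $\lambda_0$ lies in none. So any interval that begins before $\lambda_0$ also ends before $\lambda_0$. This applies first to $I_u$, then by (c) to the interval of some non-neighbor, and then by (b) to the interval of every non-neighbor. ∎

**Algorithm 1 (Algorithm 2 of TR).** Given thresholds $t_l<t_u$, do the following for each $r$.

1. Let $\lambda'$ be the first grid point with $\widehat{\mathcal M}_{r,\lambda'}>t_u$.
2. Let $\lambda_0$ be the first grid point after $\lambda'$ with $\widehat{\mathcal M}_{r,\lambda_0}<t_l$.
3. Select every $t$ with $\widehat p_{r,\lambda_0}(t)\ge(1+\sqrt{1-4t_l})/2$. Select nothing if $\lambda'$ or $\lambda_0$ does not exist.

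The output $\widehat E$ consists of all pairs $(r,t)$ selected from either endpoint.

Since $\widehat{\mathcal M}_{r,\lambda_0}<t_l$, step 3 is a majority vote: it selects $t$ exactly when $\widehat p_{r,\lambda_0}(t)>1/2$.

**Theorem 2 (Guarantee for Algorithm 1).** *Run Algorithm 1 with $t_l=\gamma+\epsilon$ and $t_u=1/4-\epsilon$, where (4) holds and $b\ge c'd^2\log p$. Suppose that (A1) and (A2) hold at every node of degree at most $d$, that Assumption 2 holds, and that Assumption 1 holds at a level $a$ with*
$$t_l+\epsilon\le a(1-a)\le t_u-\epsilon.\tag{5}$$
*Let $E_d^\circ$ be the set of strong edges with a resolved endpoint. Then*
$$\mathbb P\big(E_d^\circ\subseteq\widehat E\subseteq E^*\big)\ge1-\delta.$$

*Proof.* Condition (5) gives $q<a$, $\epsilon<1/16$ and $(1/2-a)^2\ge2\epsilon$. In particular $a+\epsilon<1/2$. We work on the event of Proposition 1.

*No false edge is selected.* Suppose $\lambda'$ and $\lambda_0$ exist at $r$. By (5), $\mathcal M_{r,\lambda'}>a(1-a)>\mathcal M_{r,\lambda_0}$. By Proposition 2, every non-neighbor has $\widehat p_{r,\lambda_0}(t)<a+\epsilon<1/2$ and loses the vote.

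*Every edge of $E_d^\circ$ is selected.* Let $r$ be resolved. Our choice of $c'$ gives $\lambda_\star\le c_2/d$, so Theorem 1 applies at $\lambda_\star$, with $\rho\le c''\sqrt{d\log p/b}$. At this penalty, strong neighbors have inclusion probability above $1-q$ and non-neighbors below $q$. As $r$ is resolved, $\mathcal M_{r,\lambda_\star}\le\gamma$, and hence $\widehat{\mathcal M}_{r,\lambda_\star}<t_l$.

The probability in Assumption 2(c) has fallen below $1/2$ by $\lambda_\star$. It is therefore within $\sqrt\epsilon/2$ of $1/2$ at some grid point $\lambda_1\le\lambda_\star$. Its estimate there differs from $1/2$ by less than $\sqrt\epsilon/2+\epsilon<\sqrt\epsilon$, so $\widehat{\mathcal M}_{r,\lambda_1}>t_u$. Thus $\lambda_1<\lambda_\star$, both $\lambda'$ and $\lambda_0$ exist, and $\lambda_0\le\lambda_\star$.

For a strong neighbor $t$ we have $p_{r,\lambda_\star}(t)>1-a$. So $\lambda_\star$ lies to the left of $I_t$, and hence so does $\lambda_0$. Therefore $\widehat p_{r,\lambda_0}(t)>1-a-\epsilon>1/2$, and $t$ wins the vote. ∎

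The *critical degree* of a nonempty graph is $d_c=\max_{(r,t)\in E^*}\min\{d(r),d(t)\}$.

**Corollary 1 (Exact recovery).** *If the conditions of Theorem 2 hold with $d=d_c$ and every edge is strong, then $\mathbb P(\widehat E=E^*)\ge1-\delta$.*

*Proof.* Every node of degree at most $d_c$ is resolved, so $E^\circ_{d_c}=E^*$. ∎

## 4. Examples

This section is not used in the proof above. It shows that our hypotheses can be met, and that each of the three changes is needed.

Take $\epsilon=1/100$, $n=b^2$, $N=b$ and $\Lambda=\Gamma/\sqrt b$ for a finite set $\Gamma$. We fix $p$ large enough that $\gamma\le\epsilon$, then $\Gamma$, then $\delta$ small enough for Assumption 2(a), and let $b\to\infty$. All sample-size conditions, ours and those of TR, eventually hold. The proof of Proposition 1 shows that $\widehat p_{r,\lambda}(t)-p_{r,\lambda}(t)\to0$ in probability on the grid.

In each counterexample the failure probability tends to $1$, while $p$ can be arbitrarily large and $\delta$ arbitrarily small, with (A1) and (A2) holding uniformly. So no choice of constants restores the printed success probability $1-2p^{-c'''}-\delta$.

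We use a standard local limit, in the style of Knight & Fu (2000).

**Proposition 3 (Gaussian limit).** *Let $\theta^*=\theta^0+h/\sqrt b$, with $\theta^0$ and $h$ fixed. At node $r$, let $Q$ be the Fisher matrix under $\theta^0$, let $\beta^0=(\theta^0_{rt})_{t\ne r}$ have support $A$, and let $W\sim N(Qh_r,Q)$, where $h_r=(h_{rt})_{t\ne r}$. For $\ell>0$, let $v$ minimize*
$$\tfrac12v^TQv-W^Tv+\ell\sum_{t\in A}\operatorname{sgn}(\beta^0_t)v_t+\ell\sum_{t\notin A}|v_t|.\tag{6}$$
*Then $p_{r,\ell/\sqrt b}(t)$ tends to $1$ for $t\in A$, and to $\mathbb P(v_t\ne0)$ otherwise. The latter limit lies in $(0,1)$, is continuous in $\ell$, and tends to $1$ as $\ell\to0$.*

*Proof.* The model has full support, so $Q\succ0$. The central limit theorem gives $-\sqrt b\,\nabla\mathcal L(\beta^0)\Rightarrow W$, and $\nabla^2\mathcal L(\beta^0)\to Q$ in probability. Pass to a coupling on which both converge almost surely. Third derivatives of $\mathcal L$ are bounded, so the convex functions $b[F(\beta^0+v/\sqrt b)-F(\beta^0)]$ converge locally uniformly to (6). Hence the minimizers $\widehat\beta$ satisfy $\sqrt b(\widehat\beta-\beta^0)\to v$ and $\sqrt b\,\nabla\mathcal L(\widehat\beta)\to Qv-W$. This settles $t\in A$.

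Let $t\notin A$, and condition on the other coordinates of $W$. Then $v_t=0$ exactly when $W_t$ lies in a certain closed interval of length $2\ell$, in whose interior $|(Qv-W)_t|<\ell$. So almost surely either $v_t\ne0$, which forces eventual selection, or this strict inequality holds, which forces eventual exclusion. Both alternatives persist under small changes of $\ell$, giving continuity. The other claims follow because the conditional law of $W_t$ is Gaussian with a fixed positive variance. ∎

### 4.1. Nearly independent variables

Let $\theta^0=0$ and $h\ge0$, and suppose each node has a non-neighbor. For large $b$, (A1) and (A2) hold with $C_{\min}=\alpha=1/2$ and $C_{\max}=2$. The limiting inclusion probability of $t$ at $r$ is $\pi_{h_{rt}}(\ell)$, where
$$\pi_x(\ell)=\mathbb P(|x+Z|>\ell),\qquad Z\sim N(0,1).$$
This is strictly decreasing in $\ell$ and increasing in $x\ge0$.

Consequently the intervals $I_t=b^{-1/2}\{\ell:a\le\pi_{h_{rt}}(\ell)\le1-a\}$ satisfy Assumption 1 for large $b$, provided the grid avoids their endpoints. Choose $\Gamma$ to do so for both $a=q$ and $a=1/5$, and to satisfy Assumption 2. The level $1/5$ satisfies (5), so all hypotheses of Theorem 2 hold. If the nonzero $h_{rt}$ are large enough, so do those of Corollary 1. This establishes that the hypotheses are consistent; we do not claim that they follow from incoherence, or that they hold when $p\gg b$.

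In the next two examples, note that $t_u=0.24$, $t_l\le0.02$, and selection requires $\widehat p>0.97$.

**Example 1 ($b$ cannot be replaced by $n$).** Take a perfect matching with $h=0.01$ on each edge, and $d=1$. All nodes are resolved for large $b$, since $\pi_{0.01}(\sqrt b\lambda_\star)<q$. With probability tending to $1$, some limiting probability at $\lambda'$ is at most $0.6$. Since $0\le\pi_{0.01}-\pi_0\le0.01$, all are at most $0.61$ from then on. Hence $\mathbb P(\widehat E=\emptyset)\to1$. Yet the weights $0.01/\sqrt b$ eventually exceed any fixed multiple of $\sqrt{\log p/n}$.

**Example 2 (Weak edges can hide strong ones).** Take the complete bipartite graph $K_{d,d}$, with $h_{ij}=1+((i+j)\bmod d)$. Every node then sees the values $1,\dots,d$.

- For $\ell\le1/2$, all limits are at least $\pi_0(1/2)>0.61$, so step 1 is not triggered.
- For $1/2\le\ell\le d+1/2$, a value $x\in\{1,\dots,d\}$ nearest to $\ell$ has $\pi_x(\ell)\in[0.3,0.76]$, so step 2 is not triggered.
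- For $\ell>d+1/2$, all limits are at most $0.76$, so nothing is selected.

Again $\mathbb P(\widehat E=\emptyset)\to1$. Yet every degree is $d$, and for large $d$ the top weight $d/\sqrt b$ exceeds any fixed multiple of $\sqrt{d\log(2d)/b}$.

### 4.2. Strongly correlated variables

**Example 3 (Level $q$ permits false edges).** Let $h=0$ and $d=1$. Let $\theta^0$ equal $J>0$ on a clique of $400$ nodes, with all other nodes isolated. Conditions (A1) and (A2) hold with constants independent of $p$. At an isolated node $r$, problem (6) separates. Each other isolated node has limit $\pi_0(\ell)$. The clique block of $Q$ is $\kappa\mathbf 1\mathbf 1^T+(1-\kappa)I$, where $0<\kappa<1$ and $\kappa\to1$ as $J\to\infty$.

Fix $\ell_2=1/200$. At this penalty, any two nonzero clique coordinates $v_s,v_t$ satisfy
$$W_s-W_t=(1-\kappa)(v_s-v_t)+\ell_2(\operatorname{sgn}v_s-\operatorname{sgn}v_t).$$
Opposite signs force $|W_s-W_t|\ge2\ell_2$. If instead all nonzero clique coordinates share a sign, stationarity gives $|v_s|\le|W_s|$ for each of them, so $|W_s-W_t|\le(1-\kappa)\max(|W_s|,|W_t|)$. Since $W_s-W_t\sim N(0,2(1-\kappa))$, both events have vanishing probability as $\kappa\to1$. By symmetry, each clique variable has limiting inclusion probability at most $1/400+o(1)$. Fix $J$ so that this is below $1/200$. By Proposition 3, that probability equals $1/2$ at some $\ell_1<\ell_2$.

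Suppose $\Gamma$ contains $\ell_1$ and $\ell_2$. Since $\pi_0(\ell_2)>1-1/200$, with probability tending to $1$ we have $\lambda'\le\ell_1/\sqrt b$ and $\lambda_0\le\ell_2/\sqrt b$. The algorithm then joins $r$ to every other isolated node.

It remains to check the assumptions. Take $\Gamma=\Gamma_0\cup\{c_1\sqrt{\log p}\}$. Here $\Gamma_0$ is a finite set, independent of $p$ and containing $\ell_1,\ell_2$, along which $\pi_0$ descends in steps smaller than $\sqrt\epsilon$ to a value below $\sqrt\epsilon$. Then Assumption 2 holds.

At every node, the limits of non-neighbors on $\Gamma_0$ lie in $(0,1)$ and do not depend on $p$. They therefore lie in $(q,1-q)$ for large $p$. At the last grid point, non-neighbors have inclusion probability below $q$, by Theorem 1 with degree bound $400$. Neighbors have limit $1$ throughout. So Assumption 1 holds at level $q$ for large $b$: give each non-neighbor the convex hull of $\Gamma_0/\sqrt b$, and each neighbor an interval to the right of the grid.

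## References

Clémençon, S., Bellet, A., and Colin, I. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. arXiv:1501.02629, 2015.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58(301):13–30, 1963.

Jalali, A., Johnson, C., and Ravikumar, P. On learning discrete graphical models using greedy methods. arXiv:1107.3258, 2011.

Knight, K. and Fu, W. Asymptotics for lasso-type estimators. *Annals of Statistics*, 28(5):1356–1378, 2000.

Li, Y.-H., Scarlett, J., Ravikumar, P., and Cevher, V. Sparsistency of $\ell_1$-regularized M-estimators. arXiv:1410.7605, 2014.

Liu, H., Roeder, K., and Wasserman, L. Stability approach to regularization selection (StARS) for high dimensional graphical models. In *NIPS*, pp. 1432–1440, 2010.

Meinshausen, N. and Bühlmann, P. Stability selection. *Journal of the Royal Statistical Society B*, 72(4):417–473, 2010.

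Ravikumar, P., Wainwright, M. J., and Lafferty, J. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Annals of Statistics*, 38(3):1287–1319, 2010.

Tandon, R. and Ravikumar, P. Learning graphs with a few hubs. In *ICML*, PMLR 32(1):602–610, 2014.

van de Geer, S. and Bühlmann, P. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.
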